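# HELLINGER STABILITY OF MAXIMUM ENTROPY INFERENCE FROM TRIGONOMETRIC MOMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $M_k\nu$ be the density which minimizes a convex functional $\int\varphi$ among those having the same trigonometric moments of order at most $k$ as a probability measure $\nu$ on the circle. We assume that $r\varphi''(r)$ is bounded above and away from zero, as it is for the Shannon entropy. We prove that
$$h^2(M_k\nu,g)\le C(1+\beta)\,h^2(\nu,g)$$
for every member $g$ of the associated φ-family, where $h$ is the Hellinger distance and $\beta$ is the oscillation of $\log g$. The constant does not depend on $k$, $\nu$ or $g$, and for the Shannon entropy the factor $1+\beta$ has the best possible order. It follows that the moment estimator, which in the Shannon case is the maximum likelihood estimator, satisfies a non-asymptotic Hellinger oracle inequality with the same factor. The observations are independent with arbitrary laws, and some of them may be replaced by outliers.

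*Index Terms* — Maximum entropy, φ-family, Hellinger distance, oracle inequality, robustness, orthogonal polynomials.

*AMS Classification*: 62G07, 62G35, 42A70.

## 1 Introduction

The maximum entropy method recovers a density from finitely many moments by minimizing a convex functional $I_\varphi(w)=\int\varphi(w)\,d\mu_0$ under the moment constraints. The minimizers have the form $\varphi^{*\prime}(P)$, where $P$ is a linear combination of the moment functions (Borwein and Lewis, 1991a). Pelletier (2011) studied them as a statistical model, the *φ-family*. He showed that the member matching the empirical moments is computed by a convex program. He also showed that its parameter is asymptotically normal when the number of moments is fixed and the data come from the family.

In applications the family is only an approximation, and the number $k$ of moments grows with the sample size $n$. For exact moments, convergence was proved under a finite entropy condition by Borwein and Lewis (1991b) and Teboulle and Vajda (1993). For the Shannon entropy, the moment estimator is the maximum likelihood estimator in an exponential family. With trigonometric moments, Barron and Sheu (1991) obtained the Kullback-Leibler rate $k^{-2s}+k/n$, provided that the log-density has $s\ge1$ square integrable derivatives and $k^2/n\to0$. General bounds for maximum likelihood on sieves (Wong and Shen, 1995; Birgé and Massart, 1998) measure the approximation error by the Kullback-Leibler divergence or by a stronger one. This error is infinite as soon as the law of the data has an atom, however small.

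One would prefer to measure the approximation error by the Hellinger distance $h$. In general, maximum likelihood does not allow this (Birgé, 2006). For instance, $(1-\varepsilon)\mathcal N(0,1)+\varepsilon\delta_{1/\varepsilon}$ is at squared distance at most $2\varepsilon$ from $\mathcal N(0,1)$, but the member of the Gaussian location family with the same mean is $\mathcal N(1,1)$. This defect motivated the ρ-estimators of Baraud, Birgé and Sart (2017) and Baraud and Birgé (2018). On an exponential family of dimension $k$, their risk is of the order of the squared Hellinger distance to the model plus $(k/n)\log(n/k)$. They are defined by a min-max problem which is not convex in general.

We show that, for trigonometric moments, the moment estimator itself has a guarantee of this kind. Assume that $r\varphi''(r)$ lies between two positive constants, and let $M_k\nu$ be the member of the φ-family having the same moments as $\nu$. Our main result is that, for every $k$, every probability measure $\nu$ on the circle and every member $g$ of the family,
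$$h^2(M_k\nu,g)\le C\,\big(1+\beta(g)\big)\,h^2(\nu,g),\qquad \beta(g)=\log\frac{\max g}{\min g}. \tag{1.1}$$
Now let $n\ge 2k+1$ independent observations have an arbitrary law $\mu$, and let a fraction $\varepsilon$ of them be corrupted. We deduce from (1.1) that the moment estimator satisfies
$$\mathbb E\,h^2(\mu,\hat f_n)\le C\inf_g\,\big(1+\beta(g)\big)\Big[h^2(\mu,g)+\varepsilon+\frac kn\log\frac nk\Big]. \tag{1.2}$$
This is the bound for ρ-estimators, multiplied by $1+\beta(g)$. The factor concerns the comparison density only, and the estimator is neither constrained nor penalized. The factor is bounded for Hölder log-densities, and is of order $\log k$ in our application to densities which may vanish or be unbounded. For the Shannon entropy its order in (1.1) cannot be improved. We do not treat other moment functions or higher dimensions. Some restriction is necessary, since in the Gaussian example the comparison law is the reference measure and $\beta=0$.

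The difficulty is the following. If $w=M_k\nu=\varphi^{*\prime}(P)$ and $g=\varphi^{*\prime}(P_0)$, then $w$ and $\nu$ give the same integral to $P-P_0$. But $P$ may be very large precisely where $\nu$ has a small excess of mass. We show that, seen from a single point of the unit disc, the average of $\nu$ and $w$ may be replaced by a rank one perturbation of $w$. Such a perturbation cannot move much mass to higher level sets of $w$. This gives an inequality at each point of the disc, and (1.1) follows from the minimum principle for harmonic functions.

Section 2 contains the definitions. The local inequality is proved in Section 3, and (1.1) in Section 4. The statistical consequences are derived in Section 5. Five technical lemmas are collected in the Appendix.

## 2 Notation and definitions

Let $\mathbb D$ be the open unit disc, $\mathbb T$ the unit circle, and $\mu_0$ the normalized Lebesgue measure on $\mathbb T$. Integrals with no measure indicated are taken with respect to $\mu_0$, and a density is identified with the measure it defines. For finite measures we set $h^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$.

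For $k\ge1$, let $\mathcal T_k$ be the space of real trigonometric polynomials of degree at most $k$, regarded also as Laurent polynomials in $z=e^{ix}$. Two measures have *the same moments* if they give the same integral to each element of $\mathcal T_k$.

**Assumption 1** *The function $\varphi$ is continuous on $[0,\infty)$, is $\mathcal C^2$ on $(0,\infty)$, equals $+\infty$ on $(-\infty,0)$, and satisfies, for some $b\ge1$,*
$$1\le r\varphi''(r)\le b\qquad\text{for all } r>0.$$

The value $1$ of the lower bound is only a normalization. The letter $C$ denotes positive constants depending only on $b$, unless stated otherwise. Under Assumption 1, the derivative $\varphi^{*\prime}=(\varphi')^{-1}$ of the convex conjugate is a $\mathcal C^1$ bijection from $\mathbb R$ onto $(0,\infty)$, and
$$\log\frac{r'}r\le\varphi'(r')-\varphi'(r)\le b\log\frac{r'}r,\qquad 0<r\le r'. \tag{2.1}$$
We set $\tilde{\mathcal F}_k=\{\varphi^{*\prime}(P):P\in\mathcal T_k\}$. The φ-family $\mathcal F_k$ consists of the probability densities in $\tilde{\mathcal F}_k$. The following fact is standard (Borwein and Lewis, 1991a; Pelletier, 2011).

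**Proposition 2.1** *Suppose that Assumption 1 holds. If the support of a probability measure $\nu$ has at least $k+1$ points, then exactly one member $M_k\nu$ of $\mathcal F_k$ has the same moments as $\nu$. It depends continuously on these moments, in the uniform norm.*

**Proof.** The map $P\mapsto\int\varphi^*(P)-\int P\,d\nu$ has a positive definite Hessian, and its critical points are the solutions of the moment equations. The function $\varphi^*$ is bounded below and superlinear at $+\infty$. Hence the map tends to $+\infty$ along the ray spanned by any $Q$ which takes a positive value. The same holds for a nonzero $Q\le0$, because such a $Q$ has at most $k$ zeros and so $\int Q\,d\nu<0$. The map therefore has a unique critical point. Continuity follows from the Inverse Function Theorem. □

The support of $\nu$ has at most $k$ points if and only if $\int Q\,d\nu=0$ for some nonzero $Q\ge0$ in $\mathcal T_k$. In that case we set $M_k\nu=1$. Thus $M_k\nu$ always depends on $\nu$ only through its moments.

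**Example 2.1** *For $\varphi(r)=r\log r-r+1$, Assumption 1 holds with $b=1$. Then $\mathcal F_k$ is the exponential family of densities $e^P$. If $\nu$ is the empirical measure of a sample with at least $k+1$ distinct points, $M_k\nu$ is the maximum likelihood estimator. We refer to this as the Shannon case.*

For $z\in\mathbb D$, let $\pi_z$ be the harmonic measure at $z$. For a real integrable function $u$ on $\mathbb T$, we write
$$\langle u\rangle_z=\int u\,d\pi_z,\qquad F_u(z)=\int\frac{\zeta+z}{\zeta-z}\,u(\zeta)\,\mu_0(d\zeta),$$
so that $\operatorname{Re}F_u(z)=\langle u\rangle_z$. If $u$ is Lipschitz, $F_u$ is continuous on $\overline{\mathbb D}$. Finally, $\mathcal H$ denotes the set of functions which are analytic in $\mathbb D$, continuous on $\overline{\mathbb D}$, and of strictly positive real part on $\overline{\mathbb D}$.

## 3 A local inequality

Suppose that all the moments of $u$ of order at most $k$ vanish, and that $F_u$ is continuous on $\overline{\mathbb D}$. Then $F_u$ has a zero of order at least $k+1$ at the origin. For $Q\in\mathcal T_k$, the product $QF_u$ is therefore analytic and vanishes at the origin. Its real part on $\mathbb T$ is $Qu$. Hence
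$$\langle Qu\rangle_z=\operatorname{Re}\,(QF_u)(z). \tag{3.1}$$
In particular, the left side depends on $u$ only through the number $F_u(z)$.

**Theorem 3.1** *Suppose that Assumption 1 holds. Let $w=\varphi^{*\prime}(P)\in\mathcal F_k$, and let $f$ be a positive $\mathcal C^1$ density with the same moments as $w$. Set $U=F_w-F_f$. For every $z\in\mathbb D$, with $A=\langle w\rangle_z$ and $B=\langle f\rangle_z$,*
$$\big\langle (P-\varphi'(A))(f-w)\big\rangle_z\le C\,(A+B)\log\Big(e+\frac{|U(z)|}{A+B}\Big).$$

**Proof.** Fix $z$, and write $\langle\cdot\rangle$ for $\langle\cdot\rangle_z$. By (3.1) we may assume that $U(z)\ne0$.

*Step 1: a substitute for $f$.* Take $\gamma,\delta,\Theta,m_w,m_f$ from Lemma A.1, applied at the point $z$, and set $D=\gamma m_w+\delta$. For a real number $\tau$ to be chosen, let
$$\Psi=F_w+i\tau,\qquad N=\Psi+\gamma/D .$$
By parts (iii) and (iv) of the lemma,
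$$\operatorname{Re}N=(1+|\gamma|^2)\,w\ \text{ on }\mathbb T,\qquad \operatorname{Re}N(z)=2A. \tag{3.2}$$
In particular $N\in\mathcal H$. Let $v$ be the density associated by the lemma with $m=m_w+1/\Psi\in\mathcal H$. Since $\gamma m+\delta=DN/\Psi$, we have
$$F_v-F_w=\frac{\Theta}{D^2N},\qquad v=w\big(|1-\gamma\xi|^2+|\xi|^2\big),\quad\text{where }\xi=\frac1{DN}. \tag{3.3}$$

The number $\Sigma=m_f(z)-m_w(z)$ is purely imaginary, and it is nonzero because $U(z)\neq0$. By part (ii) of the lemma,
$$-U(z)=\frac{\Theta(z)}{D(z)^2N_0},\qquad N_0=\frac1\Sigma+\frac{\gamma(z)}{D(z)} .$$
Since $\operatorname{Re}N_0=A$, we can choose $\tau$ so that $N(z)=2N_0$. Then $F_v(z)-F_w(z)=-U(z)/2$. Consequently $\langle v\rangle=(A+B)/2$, and by (3.1),
$$\langle Q(f-w)\rangle=2\,\langle Q(v-w)\rangle\qquad\text{for all }Q\in\mathcal T_k. \tag{3.4}$$

*Step 2: an isometry.* Let $\Pi$ be the orthogonal projection of $L_2(\pi_z)$ onto the Hardy space $H^2$. For a bounded function $u$ on $\mathbb T$, define the $\mathbb C^2$-valued function
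$$Vu=\sqrt w\,\big(u-\gamma\xi_u,\ \xi_u\big),\qquad \xi_u=\frac{2\,\Pi(\bar\gamma uw)}{N}.$$
This is a variant of the normalized Cauchy transform from the theory of rank one perturbations (Clark, 1972; Sarason, 1994). Since $\xi_u\in H^2$,
$$2\operatorname{Re}\langle\bar u\,w\gamma\,\xi_u\rangle=2\operatorname{Re}\big\langle\xi_u\,\overline{\Pi(\bar\gamma uw)}\big\rangle=\big\langle|\xi_u|^2\operatorname{Re}N\big\rangle .$$
Expanding $|Vu|^2$ and using (3.2), we obtain
$$\langle|Vu|^2\rangle=\langle|u|^2w\rangle. \tag{3.5}$$

The projection $\Pi$ sends the conjugate of an analytic function to the conjugate of its value at $z$. Part (iii) of Lemma A.1 therefore gives
$$\frac1D=2\,\Pi(\bar\gamma w)+c,\qquad c=\overline{\Theta(z)/D(z)} .$$
Since $|\Theta(z)|\le1$, the choice of $\tau$ and (3.3) imply
$$|c|^2\le\tfrac12\,|U(z)|\,|N(z)|. \tag{3.6}$$

*Step 3: the level sets of $w$.* Let $Y=\sqrt w\,(1-\gamma\xi,\xi)$, so that $|Y|^2=v$. Fix $s>0$, and set $E=\{w>s\}$ and $R=Y-V\mathbf 1_E$. We have
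$$v-2\sqrt v\,|R|\le|Y-R|^2=|V\mathbf 1_E|^2 .$$
Integrating over $E$ and applying (3.5) yields
$$\langle\mathbf 1_E(v-w)\rangle\le2\,\langle\mathbf 1_E\sqrt v\,|R|\rangle .$$
On $E$, by (3.2),
$$|R|=\frac{\sqrt{\operatorname{Re}N}}{|N|}\,\big|2\,\Pi(\bar\gamma w\mathbf 1_{E^c})+c\big|\le\frac{2\,|\Pi(\bar\gamma w\mathbf 1_{E^c})|}{\sqrt w}+|c|\sqrt{\operatorname{Re}(1/N)} .$$
Since $\Pi$ is a contraction, it follows that
$$\langle\mathbf 1_{w>s}(v-w)\rangle\le4\Big\langle\mathbf 1_{w>s}\frac sw\,v\Big\rangle^{1/2}\Big\langle\mathbf 1_{w\le s}\frac ws\,|\gamma|^2w\Big\rangle^{1/2}+2|c|\,\Big\langle\mathbf 1_{w>s}\sqrt{v\operatorname{Re}(1/N)}\Big\rangle. \tag{3.7}$$

*Step 4: integration over the levels.* Set
$$\Lambda=A\Big(1+\frac{|U(z)|}{A+B}\Big)^2,\qquad \ell=\varphi'(\Lambda).$$
We have $(P-\ell)_+=\int_\Lambda^\infty\mathbf 1_{w>s}\,\varphi''(s)\,ds$ and $\varphi''(s)\le b/s$. So $\langle(P-\ell)_+(v-w)\rangle$ is at most $b$ times the integral of the right side of (3.7) over $(\Lambda,\infty)$ with respect to $ds/s$.

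By the Cauchy-Schwarz inequality and Fubini's theorem, the first term of (3.7) contributes at most
$$4\langle v\rangle^{1/2}\langle|\gamma|^2w\rangle^{1/2}\le4(A+B).$$
The second contributes at most $2|c|\langle v\rangle^{1/2}\langle\log_+^2(w/\Lambda)\operatorname{Re}(1/N)\rangle^{1/2}$. Now $\log_+^2t\le3\sqrt t$, and $w\operatorname{Re}(1/N)\le1$ by (3.2). Therefore
$$\big\langle\log_+^2(w/\Lambda)\operatorname{Re}(1/N)\big\rangle\le\frac3{\sqrt\Lambda}\,\big\langle\operatorname{Re}(1/N)\big\rangle^{1/2}=\frac{3\sqrt{2A/\Lambda}}{|N(z)|}.$$
By (3.6) and the choice of $\Lambda$, the second contribution is at most
$$C\sqrt{(A+B)|U(z)|}\,(A/\Lambda)^{1/4}\le C(A+B).$$
Thus $\langle(P-\ell)_+(v-w)\rangle\le C(A+B)$.

On the other hand, (2.1) gives $w(\ell-P)_+\le b\,w\log(\Lambda/A)+bA$. Since $v\ge0$, we get
$$\langle(P-\ell)(v-w)\rangle\le C(A+B)+bA\log(\Lambda/A).$$
Apply (3.4) with $Q=P-\ell$. Replacing $\ell$ by $\varphi'(A)$ then adds $(\ell-\varphi'(A))(B-A)$, which is at most $bB\log(\Lambda/A)$. This proves the theorem. □

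## 4 Stability of $\mathcal F_k$

We now prove the main result. Recall that $\beta(g)=\log(\max g/\min g)$.

**Theorem 4.1** *Suppose that Assumption 1 holds. There is a constant $C$, depending only on $b$, such that for every $k\ge1$, every probability measure $\nu$ on $\mathbb T$ and every $g\in\tilde{\mathcal F}_k$,*
$$h^2(M_k\nu,g)\le C\,\big(1+\beta(g)\big)\,h^2(\nu,g).$$

**Proof.** *Step 1: reductions.* The left side is at most $1+\int g$. If $\nu$ has finite support, then $h^2(\nu,g)=1+\int g$. If $\int g\le1/4$, then $h^2(\nu,g)\ge1/4$. We may therefore exclude these two cases.

Let $\nu_r$ and $g_r$ be the convolutions of $\nu$ and $g$ with the Poisson kernel of parameter $r<1$. Convolution does not increase the Hellinger distance, so $h(\nu_r,g)\le h(\nu,g)+h(g_r,g)$. As $r\to1$, we have $h(g_r,g)\to0$, and $M_k\nu_r\to M_k\nu$ by Proposition 2.1. Hence we may assume that $\nu$ has a positive $\mathcal C^1$ density $f$.

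*Step 2: harmonic functions.* Write $w=M_k\nu=\varphi^{*\prime}(P)$, $g=\varphi^{*\prime}(P_0)$, $\beta=\beta(g)$ and $U=F_w-F_f$. Consider the following harmonic functions of $z$, all continuous on $\overline{\mathbb D}$:
$$A=\langle w\rangle_z,\qquad B=\langle f\rangle_z,\qquad \Gamma=\langle g\rangle_z,\qquad X=\langle(P-P_0)(w-f)\rangle_z,$$
$$H=\langle(\sqrt w-\sqrt g)^2\rangle_z,\qquad S=\langle(\sqrt f-\sqrt g)^2\rangle_z .$$
The moment equations give $X(0)=0$, and we have to bound $H(0)$ in terms of $S(0)$. Note that
$$H\le A+\Gamma,\qquad S\ge(\sqrt B-\sqrt\Gamma)^2. \tag{4.1}$$
By (2.1), $|P_0-\varphi'(\Gamma(z))|\le b\beta$ on $\mathbb T$, for every $z$. Theorem 3.1 thus gives, in $\mathbb D$,
$$X\ge\big(\varphi'(A)-\varphi'(\Gamma)\big)(A-B)-C(A+B)\Big[\beta+\log\Big(e+\frac{|U|}{A+B}\Big)\Big]. \tag{4.2}$$

Let $L\ge1$ and $K\ge\log16$ be constants, to be chosen in this order, and set
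$$A_*=e^{K(1+\beta)}\max g,\qquad \lambda=L(1+\beta)A_*,$$
$$\Omega=\big\{z\in\mathbb D:\ B<\max(4\Gamma,A/4),\ \ |U|<\lambda\big\}.$$
This open set contains the origin, because $B(0)=1<4\Gamma(0)$ and $U(0)=0$. On $\overline\Omega$,
$$\big(\varphi'(A)-\varphi'(\Gamma)\big)(A-B)\ge-C\,\Gamma. \tag{4.3}$$
Indeed, the product is negative only if $A$ lies between $\Gamma$ and $B$. If $\Gamma<A<B$, then $B\le4\Gamma$ and (4.3) follows from (2.1). If $B<A<\Gamma$, the product is at least $-bA\log(\Gamma/A)\ge-b\Gamma$.

*Step 3: the boundary of $\Omega$.* Each point of $\partial\Omega$ falls under one of the following cases. The constants $C_1,C_2,C_3$ below do not depend on $K$ or $L$.

(a) The point lies on $\mathbb T$. Then $f\le\max(4g,w/4)$, and Lemma A.2 gives $X-H/4\ge-C_1S$.

(b) The point lies in $\mathbb D$, $|U|=\lambda$ and $A\ge A_*$. Then $A\ge16\Gamma$, hence $B\le A/4$. By (2.1), (4.1) and (4.2),
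$$X-H/4\ge\tfrac34K(1+\beta)A-C_2(1+\beta)\log(e+L)\,A .$$
This is nonnegative if $K\ge2C_2\log(e+L)$.

(c) The point lies in $\mathbb D$, $|U|=\lambda$ and $A<A_*$. Then $A+B\le2A_*$. The map $t\mapsto t\log(e+\lambda/t)$ is increasing, so (4.1)–(4.3) give
$$X-H/4\ge-T,\qquad T=C_3(1+\beta)\log(e+L)\,A_* .$$

(d) The point lies in $\mathbb D$ and $B=\max(4\Gamma,A/4)$. Then $A\le4B$, and $S\ge B/4$ by (4.1). Moreover,
$$\frac{|U|}{A+B}\le\frac{\lambda}{\min g}=L(1+\beta)\,e^{\beta+K(1+\beta)} .$$
Hence (4.1)–(4.3) give $X-H/4\ge-C_4(1+\beta)S$, where $C_4\ge C_1$ depends only on $b$, $K$ and $L$.

*Step 4: the minimum principle.* Lemma A.3 provides a harmonic function $W\ge0$ such that $W\ge1$ where $|U|\ge\lambda$, and $W(0)\le C_5(H(0)+S(0))/\lambda$. Choose $L$ so that $C_3C_5\log(e+L)\le L/8$, and then choose $K$ as required in (b). Then
$$TW(0)\le\tfrac18\big(H(0)+S(0)\big).$$
By Step 3, the harmonic function
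$$X-H/4+C_4(1+\beta)S+TW$$
has a nonnegative lower limit at every point of $\partial\Omega$. It is therefore nonnegative at the origin. Since $X(0)=0$, this gives $H(0)\le\big(8C_4(1+\beta)+1\big)S(0)$. □

The dependence on $\beta$ cannot be improved.

**Proposition 4.2** *In the Shannon case there is $c>0$ with the following property. For every $k\ge1$ and every sufficiently large $\beta$, there are $g\in\mathcal F_k$ with $\beta(g)=\beta$ and a probability measure $\nu\neq g$ such that $h^2(M_k\nu,g)\ge c\,\beta\,h^2(\nu,g)$.*

**Proof.** Let $g_t$ be the density proportional to $e^{t\cos kx}$, so that $\beta(g_t)=2t$. Let $\eta$ be the uniform law on $\{\cos kx=-1\}$, and let $\nu=(1-1/t)g_t+\eta/t$. Then $h^2(\nu,g_t)\le2/t$.

The measure $\nu$ is even and invariant under the rotation of angle $2\pi/k$. By uniqueness, $M_k\nu=g_{t'}$ for some $t'$. As $t\to\infty$, Laplace's method gives
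$$\int(1-\cos kx)\,g_t\sim\frac1{2t},\qquad\int(1-\cos kx)\,d\nu\sim\frac5{2t}.$$
Hence $t'/t\to1/5$. So $h^2(g_{t'},g_t)$ tends to the squared distance between $\mathcal N(0,1)$ and $\mathcal N(0,5)$, which is positive. None of these quantities depends on $k$. □

## 5 Nonparametric inference in $\mathcal F_k$

Let $X_1,\dots,X_n$ be independent random points of $\mathbb T$, let $\mu$ be the average of their laws, and let $\mathbb P_n$ be their empirical measure. We observe a sample in which at most $\varepsilon n$ of these points have been replaced by arbitrary ones, possibly chosen after inspection of the data. Let $\mathbb P_n'$ be its empirical measure. The moment estimator is $\hat f_n=M_k\mathbb P_n'$.

An empirical measure is far from every density in Hellinger distance. We shall therefore apply Theorem 4.1 to another measure which has the same moments and is close to $\mu$.

**Theorem 5.1** *Suppose that Assumption 1 holds, and let $2k+1\le n$ and $t>0$. With probability at least $1-e^{-t}$, simultaneously for all $g\in\tilde{\mathcal F}_k$,*
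$$h^2(\mu,\hat f_n)\le C\,\big(1+\beta(g)\big)\Big[h^2(\mu,g)+\varepsilon+\frac{k\log(n/k)+t}n\Big].$$

**Proof.** For a strictly positive $Q\in\mathcal T_k$, let $\chi=(Q-1)/(Q+1)$. This bounded transform is the one used in ρ-estimation (Baraud and Birgé, 2018). It satisfies
$$Q\ge1+2\chi+\chi^2,\qquad 1/Q\ge1-2\chi+\chi^2 .$$
Moreover, $2\chi+\chi^2$ takes its values in $(-1,3)$. By Lemma A.4, there is thus a probability measure $\tilde\nu$ with the same moments as $\mathbb P_n'$ such that $h^2(\tilde\nu,\mu)\le Z+4\varepsilon$, where
$$Z=\sup_Q\Big\{2\int\chi\,d(\mu-\mathbb P_n)-\int\chi^2\,d(\mu+\mathbb P_n)\Big\}.$$
Since $\hat f_n=M_k\tilde\nu$, Theorem 4.1 and the triangle inequality reduce the proof to a bound on $Z$.

We use symmetrization with a quadratic offset, as in Liang, Rakhlin and Sridharan (2015). Let $(X_i')$ be an independent copy of $(X_i)$, and let $(\epsilon_i)$ be independent symmetric signs. By Jensen's inequality,
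$$\mathbb E\,e^{nZ/4}\le\mathbb E\sup_Q\exp\Big\{\frac14\sum_{i=1}^n\Big[2\epsilon_i\big(\chi(X_i')-\chi(X_i)\big)-\chi(X_i)^2-\chi(X_i')^2\Big]\Big\}.$$
Condition on the two samples, and set $d=2k+1$. Round each value of $\chi$ toward zero to a multiple of $d/n$. This decreases the exponent by at most $d$.

The rounded values are determined by the position of $Q$ relative to at most $4n^2/d$ half-spaces of the $d$-dimensional space $\mathcal T_k$. So they form at most $(4en^2/d^2)^d$ distinct vectors. For each of these vectors, the exponential has expectation at most $1$ over the signs, because $\cosh u\le e^{u^2/2}$. Hence
$$\mathbb E\,e^{nZ/4}\le(4e^2n^2/d^2)^d,$$
and Markov's inequality completes the proof. □

Integrating over $t$ gives (1.2). We give two applications. The first holds for an arbitrary density $f$, which may be unbounded or vanish on any set. Let
$$\omega(\delta)=\sup_{|u|\le\delta}\big\|\sqrt f(\cdot+u)-\sqrt f\big\|_2 .$$

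**Corollary 5.2** *Under the conditions of Theorem 5.1, if $\mu$ has a density $f$, then*
$$\mathbb E\,h^2(f,\hat f_n)\le C\log(2k)\Big[\omega(1/k)^2+k^{-2}+\varepsilon+\frac kn\log\frac nk\Big].$$

**Proof.** Apply (1.2) with the function $g$ of Lemma A.5. □

Suppose that $\omega(\delta)=O(\delta^s)$ for some $0<s\le1$. The choice $k\asymp n^{1/(2s+1)}$ then gives a risk of order $n^{-2s/(2s+1)}+\varepsilon$, up to logarithmic factors. In the second application there are no such factors.

**Corollary 5.3** *Consider the Shannon case. Let $s>0$, and let $X_1,\dots,X_n$ be i.i.d. with a density $f$ such that $\log f$ has Hölder norm $\|\log f\|_{\mathcal C^s}\le R$. Suppose that at most $\varepsilon n$ arbitrary points are added to the sample, and that none is removed. With $k=\lceil n^{1/(2s+1)}\rceil$, the moment estimator based on the enlarged sample satisfies*
$$\mathbb E\,h^2(f,\hat f_n)\le C(s,R)\,\big(n^{-2s/(2s+1)}+\varepsilon\big).$$

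Thus the classical minimax rate is attained for every $s>0$, and it is not affected by $O(k)$ added outliers.

**Proof.** Here the constants depend on $s$ and $R$, and we may assume that $n$ is large. By Jackson's theorem there is $P_0\in\mathcal T_k$ with $\|P_0-\log f\|_\infty\le Ck^{-s}$. Then $g=e^{P_0}$ satisfies $\beta(g)\le C$ and $h^2(f,g)\le Ck^{-2s}$.

Let $\mathcal V\in\mathcal T_{2k}$ be the de la Vallée Poussin kernel. It reproduces $\mathcal T_k$, and satisfies $\|\mathcal V\|_1\le3$ and $\|\mathcal V\|_\infty\le Ck$. The function $\tilde f=\mathcal V*\mathbb P_n$ has the same moments as $\mathbb P_n$, and
$$\|\mathbb E\tilde f-f\|_\infty\le Ck^{-s},\qquad\mathbb E\|\tilde f-\mathbb E\tilde f\|_2^2\le Ck/n .$$
The uniform norm of an element of $\mathcal T_{2k}$ is at most twice its maximum modulus on a grid of $Ck$ equispaced points. Since $f\ge e^{-R}$, Bernstein's inequality at these points shows that $\tilde f\ge0$ outside an event of probability at most $Cke^{-n/(Ck)}$. This event has a negligible effect on the risk.

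The observed empirical measure has the form $(1-\varepsilon')\mathbb P_n+\varepsilon'\eta$, where $\eta$ is a probability measure and $\varepsilon'\le\varepsilon$. When $\tilde f\ge0$, the probability measure $\tilde\nu=(1-\varepsilon')\tilde f+\varepsilon'\eta$ has the same moments, and
$$h^2(\tilde\nu,f)\le4\varepsilon+2e^R\|\tilde f-f\|_2^2 .$$
Theorem 4.1, applied to $\tilde\nu$ and $g$, gives the result. □

## A Technical Lemmas

The first lemma is a form of the classical parametrization of the trigonometric moment problem by Schur functions (see Simon, 2005). We include the proof because the normalization matters.

**Lemma A.1** *Let $w$ and $f$ be positive $\mathcal C^1$ probability densities with the same moments, and let $z_0\in\mathbb D$. There exist polynomials $\gamma,\delta$, a monomial $\Theta(z)=\alpha z^{k+1}$ with $|\alpha|=1$, and functions $m_w,m_f\in\mathcal H$ with the following properties. For every $m\in\mathcal H$, the function $D_m=\gamma m+\delta$ has no zero in $\overline{\mathbb D}$, and the densities $v_m=\operatorname{Re}m/|D_m|^2$ satisfy:*

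*(i) $v_{m_w}=w$, $v_{m_f}=f$ and $\operatorname{Re}m_w(z_0)=\operatorname{Re}m_f(z_0)$;*

*(ii) $F_{v_m}-F_{v_{m'}}=\Theta\,(m-m')/(D_mD_{m'})$;*

*(iii) on $\mathbb T$, $\ 2\bar\gamma v_m=1/D_m-\overline{\Theta/D_m}$ and $\operatorname{Re}(\gamma/D_m)=|\gamma|^2v_m$;*

*(iv) $\langle|\gamma|^2w\rangle_{z_0}=\langle w\rangle_{z_0}$.*

**Proof.** Let $p$ be the orthonormal polynomial of degree $k$ for $w$, and hence also for $f$. Its zeros lie in $\mathbb D$ (Simon, 2005, Theorem 1.7.1). So $p^*(z)=z^k\overline{p(1/\bar z)}$ has no zero in $\overline{\mathbb D}$, and $\theta=zp/p^*$ is a finite Blaschke product.

Let $s$ be analytic in $\mathbb D$ and continuous on $\overline{\mathbb D}$, with $\max|s|<1$. Set
$$G_s=\frac{1+\theta s}{1-\theta s},\qquad u_s=\frac{\operatorname{Re}G_s}{|p|^2}=\frac{1-|s|^2}{|p^*-zps|^2}\ \text{ on }\mathbb T .$$
On $\mathbb T$ we have $|p|^2=pp^*/z^k$, and therefore
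$$\frac{G_s-G_{s'}}{|p|^2}=\frac{2z^{k+1}(s-s')}{(p^*-zps)(p^*-zps')}. \tag{A.1}$$
The right side is analytic, vanishes at the origin, and has real part $u_s-u_{s'}$ on $\mathbb T$. So it equals $F_{u_s}-F_{u_{s'}}$.

We next show that $w$ is of the form $u_s$. By orthogonality, $\bar pw=h_++h_-$, where $h_+$ has frequencies at least $1$ and $h_-$ has frequencies at most $-k$. Thus $G=F_{|p|^2w}\in\mathcal H$ equals $1+2ph_+$. It follows that $s_w=(G-1)/(\theta(G+1))$ is analytic. It has modulus less than $1$ on $\mathbb T$, and $u_{s_w}=w$. Define $s_f$ in the same way.

For $|\alpha|=1$, the change of variable $m=(\alpha+s)/(\alpha-s)$ maps the functions $s$ considered above onto $\mathcal H$. As a function of $\alpha$, $\operatorname{Re}m(z_0)$ is a Poisson kernel, which is continuous and has mean $1$. We can therefore choose $\alpha$ so that it takes the same value for $s_w$ and for $s_f$. Set
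$$\gamma=\tfrac12(p^*-\alpha zp),\qquad\delta=\tfrac12(p^*+\alpha zp).$$
Then $p^*-zps=2D_m/(m+1)$. This gives $u_s=v_m$, hence (i), and turns (A.1) into (ii).

On $\mathbb T$ we have $\bar\gamma=-\bar\Theta\gamma$ and $\bar\delta=\bar\Theta\delta$. Hence $\overline{D_m}-\bar\Theta D_m=2\bar\gamma\operatorname{Re}m$. Dividing by $|D_m|^2$ gives the first identity in (iii). Multiplying that identity by $\gamma$ gives the second.

Finally, for $t>0$, the substitution $(\gamma,\delta,m)\mapsto(t\gamma,\delta/t,m/t^2)$ preserves (i)–(iii). One value of $t$ gives (iv). □

**Lemma A.2** *Suppose that Assumption 1 holds. If $w,f,g$ are positive numbers with $f\le\max(4g,w/4)$, then*
$$(w-f)\big(\varphi'(w)-\varphi'(g)\big)\ge\tfrac14(\sqrt w-\sqrt g)^2-C(\sqrt f-\sqrt g)^2 .$$

**Proof.** Put $x=w/g$, $y=f/g$ and $\Delta=\varphi'(w)-\varphi'(g)$. By (2.1), $\Delta$ lies between $\log x$ and $b\log x$. We bound $(x-y)\Delta$ from below.

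If $x\ge16$, then $y\le x/4$ and $(x-y)\Delta\ge x$.

If $1/4\le x\le16$, then $y\le4$. We have $(x-1)\Delta\ge(\sqrt x-1)^2$ and $|(y-1)\Delta|\le C|\sqrt y-1|\,|\sqrt x-1|$. Young's inequality gives the claim.

If $x\le1/4$ and $y\ge1/2$, then $(x-y)\Delta\ge\frac14\log4\ge\frac14$.

If $x\le1/4$ and $y\le1/2$, then $(x-y)\Delta\ge-b$, while $(\sqrt y-1)^2\ge1/12$. □

The next lemma adapts the classical proof of Kolmogorov's weak type inequality.

**Lemma A.3** *Let $w,f,g$ be positive continuous functions on $\mathbb T$, and let $\lambda\ge\max g$. There is a harmonic function $W\ge0$ on $\mathbb D$ such that $W\ge1$ wherever $|F_w-F_f|\ge\lambda$, and*
$$W(0)\le\frac C\lambda\,\big(h^2(w,g)+h^2(f,g)\big).$$

**Proof.** Let $\sigma=(\sqrt w-\sqrt g)^2+(\sqrt f-\sqrt g)^2$. Write $w-f=u_0+u_+-u_-$, where $u_0$ is the restriction of $w-f$ to $\{\max(w,f)\le4\lambda\}$, and $u_\pm$ are the positive and negative parts of the remainder. Then $u_0^2\le32\lambda\sigma$ and $u_++u_-\le4\sigma$. Set
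$$W(z)=\frac9{\lambda^2}\big\langle|F_{u_0}|^2\big\rangle_z+16\sum_\pm\operatorname{Re}\frac{F_{u_\pm}(z)}{F_{u_\pm}(z)+\lambda}.$$
We have $\langle|F_{u_0}|^2\rangle_z\ge|F_{u_0}(z)|^2$. Also, $\operatorname{Re}\big(F/(F+\lambda)\big)\ge|F|^2/(|F|+\lambda)^2$ whenever $\operatorname{Re}F\ge0$. So each of the three terms of $W$ is nonnegative, and is at least $1$ where the corresponding transform has modulus at least $\lambda/3$. This proves the first claim. Finally,
$$W(0)\le\frac{18}{\lambda^2}\int u_0^2+\frac{16}\lambda\int(u_++u_-)\le\frac C\lambda\int\sigma .\qquad□$$

**Lemma A.4** *Let $\nu$ and $\mu$ be probability measures on $\mathbb T$. There is a probability measure $\tilde\nu$ with the same moments as $\nu$ such that*
$$h^2(\tilde\nu,\mu)\le\sup\Big\{2-\int Q\,d\nu-\int Q^{-1}d\mu\ :\ Q\in\mathcal T_k,\ Q>0\Big\}.$$

**Proof.** For any probability measure $\tilde\nu$,
$$2-h^2(\tilde\nu,\mu)=\inf_u\Big(\int u\,d\tilde\nu+\int u^{-1}d\mu\Big),$$
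where $u$ ranges over the positive continuous functions. Indeed, one inequality is the arithmetic-geometric mean inequality. The other follows by truncating $\sqrt{d\mu/d\tilde\nu}$ and approximating it by continuous functions.

The expression in parentheses is convex in $u$, and is affine and weakly continuous in $\tilde\nu$. The probability measures with the same moments as $\nu$ form a weakly compact convex set. By the minimax theorem, the maximum over this set may be exchanged with the infimum over $u$. By the Hahn-Banach theorem,
$$\max_{\tilde\nu}\int u\,d\tilde\nu=\inf\Big\{\int Q\,d\nu:\ Q\in\mathcal T_k,\ Q\ge u\Big\}.$$
Since $Q\ge u$ implies $1/u\ge1/Q$, the result follows. □

**Lemma A.5** *Suppose that Assumption 1 holds. For every probability density $f$ and every $k\ge1$, there is $g\in\tilde{\mathcal F}_k$ with $\beta(g)\le C\log(2k)$ and $h(f,g)\le C\big(\omega(1/k)+1/k\big)$.*

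**Proof.** For $u\in[-\pi,\pi]$ put $q(u)=1+k|u|$, so that $\omega(|u|)\le q(u)\,\omega(1/k)$. Let $\mathcal K$ be the probability density proportional to $q^{-3}$, and set $a=\mathcal K*\sqrt f+1/k$. Then
$$\|a-\sqrt f\|_2\le C\omega(1/k)+\frac1k,\qquad\frac1k\le a\le Ck,\qquad q(u)^{-3}\le\frac{a(x+u)}{a(x)}\le q(u)^3 .$$

Let $J\in\mathcal T_k$ be the probability density proportional to $\big(\sin(lu/2)/\sin(u/2)\big)^6$, with $l=\lfloor k/3\rfloor+1$. This Jackson kernel satisfies $\int Jq^4\le C$. Set $g=\varphi^{*\prime}\big(J*\varphi'(a^2)\big)$. Its values lie between $\min a^2$ and $\max a^2$, which gives the bound on $\beta(g)$. By (2.1),
$$\Big|\log\frac{g(x)}{a(x)^2}\Big|\le2b\int J(u)\,\Big|\log\frac{a(x+u)}{a(x)}\Big|\,\mu_0(du).$$
The right side is at most $C$, so $|\sqrt g-a|\le Ca\,|\log(g/a^2)|$. Using $|\log(r'/r)|\le|r'-r|/\min(r,r')$, we obtain
$$\big|\sqrt{g(x)}-a(x)\big|\le C\int J(u)\,q(u)^3\,|a(x+u)-a(x)|\,\mu_0(du).$$
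Minkowski's inequality now gives $\|\sqrt g-a\|_2\le C\omega(1/k)$. □
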